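# BOB: TUNING WITH THE BETTER OF TWO PROBES IS AS HARD AS RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning rate can be tuned during training by trying two values at each step and keeping the better one. The price of this tuning is the regret of an adversarial bandit that pays the smaller of two losses. This regret is known for finitely many unrelated actions. We determine it for Lipschitz losses on every compact metric space and at every horizon. Up to universal constants and an additive diameter, the minimax regret against an adaptive adversary equals the worst-case cumulative error of the best random search on one fixed, noiseless function. This quantity is a majorizing-measure integral, and packing numbers do not determine it. In particular, an infinite geometric grid of learning rates costs $\Theta(1)$, and a whole interval costs $\Theta(\log T)$.

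## 1 INTRODUCTION

Consider minimizing $f=\mathbb E_\xi f_\xi:\mathbb R^n\to\mathbb R^+$ by Stochastic Gradient Descent (SGD), with learning rates taken from a search space $\mathcal A$. Anonymous (2027) reduce the choice of the rates to an adversarial bandit problem, in which the loss of a rate is the value of a reference function $\hat f$ after one step. Two variants of their method, Alice, evaluate two rates and keep the better one. Algorithm 1 gives this template.

**Algorithm 1** SGD with two probes

For $t=0,\dots,T-1$:
1. Draw a fresh $\xi_t$ and set $g_t=\nabla f_{\xi_t}(x_t)$.
2. Choose two rates $I_t,J_t\in\mathcal A$.
3. Let $\gamma_t\in\{I_t,J_t\}$ minimize $\hat f(x_t-\gamma g_t)$, and set $x_{t+1}=x_t-\gamma_tg_t$.

On a grid of $K$ rates, the regret bound for Alice has order $\sqrt{TK\ln K}$. It gains nothing from keeping the better probe, nor from the fact that nearby rates have similar losses.

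These two effects have been studied separately. Following Bhaskara et al. (2023), Guan (2026) showed that keeping the better probe gives regret $\Theta(\min\{K,T\})$ on $K\ge3$ unrelated actions. For Lipschitz losses on an interval, one probe gives regret $\widetilde\Theta(T^{2/3})$ (Kleinberg, 2004), and paying the average of two probes gives a $\sqrt T$ rate (Eldowa et al., 2026).

We determine the regret when both effects are present, for an arbitrary search space (Theorem 2). The upper bound comes from a new algorithm, Bob. The lower bound adds up the difficulty of all scales of the space, with no assumption of dimension, doubling or homogeneity. Appendix A credits the ideas we borrow, and Appendices B to D contain the proofs.

## 2 ANALYSIS OF SGD WITH TWO PROBES

### 2.1 Assumptions

The following assumptions are used only in the application to SGD.

**Assumption 1.** *The function $f$ is $L$-smooth and $\mathbb E_\xi\nabla f_\xi=\nabla f$. The reference function $\hat f$ is chosen before the run. Every $f_\xi$, and $\hat f$, is $G$-Lipschitz.*

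For $\gamma\in\mathcal A$, define the ghost point $\tilde x_{t+1}=x_t-\gamma g_t$.

**Assumption 2.** *There are $\kappa,\delta\ge0$ such that, for all $\gamma\in\mathcal A$,*
$$\mathbb E\sum_{t<T}\big[f(x_{t+1})-f(\tilde x_{t+1})\big]\le\kappa\,\mathbb E\sum_{t<T}\big[\hat f(x_{t+1})-\hat f(\tilde x_{t+1})\big]+\delta .$$

Up to the last summand, this is Assumption 7 of Anonymous (2027). It holds with $\kappa=1$ and $\delta=0$ when $\hat f=f$.

### 2.2 Convergence bound

The losses $\ell_t(\gamma)=\hat f(x_t-\gamma g_t)/G^2$ are 1-Lipschitz in $\gamma$. Define
$$R'_T(a)=\mathbb E\sum_{t<T}\big[\min\{\ell_t(I_t),\ell_t(J_t)\}-\ell_t(a)\big].\tag{1}$$

**Theorem 1** (after Anonymous, 2027, Theorem 3). *Under Assumptions 1 and 2, for every positive $\gamma\in\mathcal A$,*
$$\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{f(x_0)+\delta+\kappa G^2R'_T(\gamma)}{\gamma}+\frac{\gamma L}2\,\mathbb E\sum_{t<T}\|g_t\|^2 .$$

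Thus the regret is added to the initial loss in the usual bound for SGD. We now ask how small it can be.

## 3 ADVERSARIAL BANDIT WITH TWO PROBES

### 3.1 Setting

Let $(\mathcal A,d)$ be a compact metric space of diameter $D>0$, with closed balls $B(a,s)$. In round $t$, an adversary chooses a 1-Lipschitz function $\ell_t:\mathcal A\to\mathbb R$. The learner chooses $I_t,J_t\in\mathcal A$, observes their two losses, and pays the smaller one.

The adversary is *adaptive*: $\ell_t$ may depend on the probes of earlier rounds, as it does in Algorithm 1 through $x_t$.

**Definition 1.** *The minimax regret is $\mathcal R_T(\mathcal A)=\inf_{\rm learner}\sup_{\rm adversary}\sup_{a\in\mathcal A}R'_T(a)$, with $R'_T$ as in (1).*

### 3.2 Random search

Random search (Bergstra & Bengio, 2012) draws independent points $Z_1,Z_2,\dots$ from a probability measure $\mu$ and keeps the best one. Charging $D$ before the first draw, its worst-case cumulative error on a fixed 1-Lipschitz function is
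$$S_T(\mu)=D+\sup_\ell\sum_{t=1}^{T-1}\mathbb E\Big[\min_{i\le t}\ell(Z_i)-\min_{\mathcal A}\ell\Big].$$

**Definition 2.** *With the infimum taken over Borel probability measures, let*
$$\Lambda_T(\mu,a)=\int_0^D\frac{ds}{\mu(B(a,s))+1/T},\qquad \mathsf M_T(\mathcal A)=\inf_\mu\sup_{a\in\mathcal A}\Lambda_T(\mu,a).$$

**Proposition 1.** *We have $\mathsf M_T(\mathcal A)\le\inf_\mu S_T(\mu)\le2\,\mathsf M_T(\mathcal A)$.*

## 4 MINIMAX REGRET VIA RANDOM SEARCH

**Theorem 2.** *For every compact metric space and every $T\ge1$,*
$$2^{-34}\,\mathsf M_T(\mathcal A)-D\ \le\ \mathcal R_T(\mathcal A)\ \le\ 48000\,\mathsf M_T(\mathcal A).$$
*If $\mathcal A$ has three points at mutual distances at least $D/4$, then $\mathcal R_T(\mathcal A)\asymp\mathsf M_T(\mathcal A)$.*

Here and below, $\asymp$ denotes equality up to universal constants. The term $-D$ cannot be dropped in general, since a two-point space has zero regret.

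By Proposition 1, facing a new adversarial function in every round costs the same, in order of magnitude, as running random search on a function that never changes.

## 5 BOB: BEST-OF-TWO BANDIT

Bob takes as input the horizon $T$, a measure $\mu$, and a number $\Lambda\ge\sup_a\Lambda_T(\mu,a)$.

### 5.1 Cells

The *levels* are the integers $k\ge0$ with $\varepsilon_k:=2^{k+1}\Lambda/T\le D$. At each level, we build a partition of $\mathcal A$ greedily. While uncovered points remain, choose an uncovered point $y_v$ for which $\mu(B(y_v,\varepsilon_k))$ is at least half of its supremum over uncovered points. Set
$$\varepsilon_v=\varepsilon_k,\qquad C_v=B(y_v,\varepsilon_k),\qquad B_v=B(y_v,2\varepsilon_k).$$
The cell $A_v$ is the uncovered part of $B_v$, which then becomes covered.

Each level has at most $T$ cells (Appendix B). Different levels need not be nested. Let $\mathcal A_0$ be a finite set with one point in each atom of their common refinement. Sums over $v$ range over the cells of all levels.

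### 5.2 Estimates

We split an observed loss difference into layers, using
$$\phi_k(z)=\operatorname{sign}(z)\min\{(|z|-88\varepsilon_k)_+,\ 88\varepsilon_k\}.$$
Each $\phi_k$ is odd, nondecreasing and 1-Lipschitz. Their sum $\phi$ satisfies
$$\phi(z)=\operatorname{sign}(z)(|z|-88\varepsilon_0)_+\qquad\text{for }|z|\le D.\tag{2}$$
Layer $k$ is credited to cells of level $k$, so a large difference updates a large region. The resulting bias is a small fraction of the difference itself. The gain from keeping the better probe pays for this bias, as well as for the variance.

### 5.3 The Bob algorithm

With $\lambda=7920$, define for a distribution $p$ on $\mathcal A_0$
$$F_W(p)=\sum_v\Big[W_v\,p(A_v)+\lambda\varepsilon_v\sqrt{p(A_v)/\mu(B_v)}\Big],\qquad\Phi(W)=\max_pF_W(p).$$

**Algorithm 2** Bob

Set $W_0=0$. For $t=0,\dots,T-1$:
1. Let $p_t$ maximize $F_{W_t}$, and set $q_t=(p_t+\mu)/2$.
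2. Probe independent points $I_t\sim p_t$ and $J_t\sim q_t$.
3. For each level $k$ and each cell $v$ of that level, set
$$\hat r_{t,v}=\frac{\mathbb 1[J_t\in B_v]}{q_t(B_v)}\ \phi_k\big(\ell_t(I_t)-\ell_t(J_t)+4\varepsilon_k\big).$$
4. Set $W_{t+1}=W_t+\hat r_t$.

## 6 ANALYSES OF BOB

### 6.1 Regret bound

**Theorem 3.** *Against every adaptive adversary, Bob satisfies $R'_T(a)\le48000\,\Lambda$ for all $a\in\mathcal A$.*

So any good distribution for random search yields an equally good online tuner.

### 6.2 Matching lower bound

**Theorem 4.** *We have $\mathcal R_T(\mathcal A)\ge2^{-34}\mathsf M_T(\mathcal A)-D$, even if the learner may choose $J_t$ after seeing $\ell_t(I_t)$.*

Hiding one narrow well in $[0,1]$ forces only constant regret, whatever its width. To obtain $\log T$, the adversary must make the learner search for the *same* point again at every scale, even after it has been found. We hide this point among Poisson decoys whose wells widen and thin out over time. Once a well is found, it is switched off until a later scale. By then, most decoys of the earlier scale have stopped producing wells.

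### 6.3 Convergence guarantees

Let $\mathcal G=\{0\}\cup\{2^{-i}\bar\gamma:i\ge0\}$. Give mass $1/2$ to $0$ and mass $a/(4\bar\gamma)$ to each other $a\in\mathcal G$.

**Corollary 1.** *Run Algorithm 1 with Bob on $\mathcal G$, using this measure and $\Lambda=6\bar\gamma$. Suppose that Assumptions 1 and 2 hold. Put $\Delta=f(x_0)+\delta+288000\,\kappa G^2\bar\gamma$ and $S=\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2$.*

***(i)*** *If $\mathbb E\sum_{t<T}\|g_t\|^2\le\alpha S+\beta$ with $\alpha>0$, $\beta\ge0$ and $\bar\gamma\ge1/(L\alpha)$, then $S/T\le(4L\alpha\Delta+\beta/\alpha)/T$.*

***(ii)*** *In all cases, $S/T\le2G\sqrt{L\Delta/T}+2\Delta/(\bar\gamma T)$.*

The corresponding rates for Alice are $T^{-1/2}$ and $T^{-1/4}$. Here they are $T^{-1}$ and $T^{-1/2}$, with no grid size and no smallest rate, at the cost of a known Lipschitz bound $G$.

## 7 EXAMPLES

**Corollary 2.** *The minimax regret has the following orders.*

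| Search space | $\mathcal R_T\asymp$ |
|---|---|
| $K\ge3$ points at mutual distance 1 | $\min\{K,T\}$ |
| the infinite grid $\mathcal G$ | $\bar\gamma$ |
| $[0,1]$ | $\ln(1+T)$ |
| $[0,1]^N$ with the sup metric, $N\ge2$ | $T^{1-1/N}$ |

*Moreover, $\sup_T\mathcal R_T(\mathcal A)<\infty$ if and only if some probability measure $\mu$ satisfies*
$$\sup_{a\in\mathcal A}\int_0^D\frac{ds}{\mu(B(a,s))}<\infty .$$

These examples might suggest that an entropy integral could replace $\mathsf M_T$. It cannot. Let the packing number $P(s)$ be the largest number of points at mutual distances greater than $s$.

**Proposition 2.** *For every $C$, there are finite metric spaces $\mathcal A,\mathcal A'$ with identical packing numbers at every scale such that $\mathcal R_T(\mathcal A')>C\,\mathcal R_T(\mathcal A)$ for all large $T$.*

## 8 CONCLUSION

One integral gives the price of tuning with two probes over any compact search space, and the same integral governs random search. The result concerns orders of magnitude: the constants are far from practical, and Bob needs the horizon and the metric. The lower bound is about the bandit game, not about convergence rates of SGD. It uses an adaptive adversary, and the oblivious case remains open.

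## A RELATED WORK

Paying the best of several actions while competing with a single one was studied by Falck & Orton (2022) and Bhaskara et al. (2023). Di Gregorio et al. (2026) treat convex losses with full feedback.

The closest result is Theorem 8 of Guan (2026), for finitely many actions and fixed loss arrays. It centers the estimate at the first probe and draws the second from a mixture. The gain of the minimum then cancels the stability term of the square-root regularizer of Audibert & Bubeck (2009). Bob uses the same cancellation. A sum of square-root regularizers over the levels of a tree appears in Eldowa et al. (2026), and chaining with partial feedback appears in Cesa-Bianchi et al. (2017). We add the layered estimate, the bound by a majorizing measure, and the lower bound.

Kleinberg et al. (2019) characterize the regret *exponent* of one-probe stochastic bandits on compact metric spaces. Majorizing measures and greedy partitions by heavy balls come from the Fernique–Talagrand theory (Talagrand, 1987). Equalizing the integral by a fixed-point argument, as in Lemma 4, is also known there (see Bednorz, 2015).

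## B PROOF OF THEOREM 3

If there is no level, then $R'_T(a)\le TD<2\Lambda$. So assume there is at least one. Write $m(a,s)=\mu(B(a,s))+1/T$.

**Lemma 1.** *Each level has at most $T$ cells, and $\Phi(0)\le6\lambda\Lambda$.*

*Proof.* Since $m(a,\cdot)$ is nondecreasing, $\Lambda\ge\varepsilon_k/m(a,\varepsilon_k)$. As $\varepsilon_k\ge2\Lambda/T$, this gives $\mu(B(a,\varepsilon_k))\ge1/T$. The centers at level $k$ are more than $2\varepsilon_k$ apart. Hence their balls $C_v$ are disjoint, and there are at most $T$ of them. Moreover, for every $a$,
$$\sum_k\frac{\varepsilon_k}{\mu(B(a,\varepsilon_k))}\le\sum_k\frac{2\varepsilon_k}{m(a,\varepsilon_k)}\le4\sum_k\int_{\varepsilon_k/2}^{\varepsilon_k}\frac{ds}{m(a,s)}\le4\Lambda.\tag{3}$$

For $a\in A_v$, the greedy rule gives $\mu(C_v)\ge\frac12\mu(B(a,\varepsilon_v))$. For $a\in C_v$, we have $B(a,\varepsilon_v)\subseteq B_v$. Integrating (3) against any $p$, and against $\mu$, therefore gives respectively
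$$\sum_v\varepsilon_v\frac{p(A_v)}{\mu(C_v)}\le8\Lambda,\qquad\sum_v\varepsilon_v\frac{\mu(C_v)}{\mu(B_v)}\le4\Lambda.$$
By Cauchy–Schwarz, $\sum_v\varepsilon_v\sqrt{p(A_v)/\mu(B_v)}\le\sqrt{32}\,\Lambda\le6\Lambda$. ∎

**Lemma 2.** *In every round,*
$$\Phi(W_{t+1})-\Phi(W_t)\le\sum_vp_t(A_v)\big(\hat r_{t,v}+|\hat r_{t,v}|/44\big).$$

*Proof.* Drop the index $t$ and write $p_v=p(A_v)$. Every $p_v$ is positive. Otherwise, mixing $p$ with the uniform distribution at a small weight $\eta$ would gain order $\sqrt\eta$ in $F_W$ and lose only $O(\eta)$.

Put $c_v=\lambda\varepsilon_v/\big(2\sqrt{p_v\mu(B_v)}\big)$. We use the identity
$$\sqrt z=\sqrt{p_v}+\frac{z-p_v}{2\sqrt{p_v}}-\frac{(\sqrt z-\sqrt{p_v})^2}{2\sqrt{p_v}}.$$
Together with first-order optimality of $p$, it shows that every distribution $p'$ satisfies
$$F_W(p')\le\Phi(W)-\sum_vc_v\big(\sqrt{p'_v}-\sqrt{p_v}\big)^2.$$

Next, $q(B_v)\ge(p_v+\mu(B_v))/2\ge\sqrt{p_v\mu(B_v)}$ and $|\hat r_v|\le88\varepsilon_v/q(B_v)$. Hence $c_v\ge45|\hat r_v|$, and
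$$\Phi(W+\hat r)-\Phi(W)\le\sum_v\sup_{w\in\mathbb R}\big[\hat r_vw^2-c_v(w-\sqrt{p_v})^2\big]=\sum_vp_v\Big(\hat r_v+\frac{\hat r_v^2}{c_v-\hat r_v}\Big).$$
The last fraction is at most $|\hat r_v|/44$. ∎

Let $r_t(a)=\ell_t(I_t)-\ell_t(a)$. Let $\mathbb E_J$ denote expectation over $J_t$, given the past, $\ell_t$ and $I_t$.

**Lemma 3.** *For every $a\in\mathcal A$, with $r=r_t(a)$,*
$$\mathbb E_J\sum_{v:\,a\in A_v}\hat r_{t,v}\ge\phi(r),\qquad\mathbb E_J\sum_{v:\,a\in A_v}\Big(\hat r_{t,v}+\frac{|\hat r_{t,v}|}{44}\Big)\le\phi(r)+\frac{|r|}4.$$

*Proof.* Let $v$ be the cell of $a$ at level $k$. The importance weight turns $\mathbb E_J$ into expectation conditional on $J_t\in B_v$. On that event $d(a,J_t)\le4\varepsilon_k$, so the argument $z$ of $\phi_k$ lies in $[r,r+8\varepsilon_k]$. Monotonicity gives the first claim.

If $|r|\le80\varepsilon_k$, then $\phi_k(z)=\phi_k(r)=0$. Otherwise,
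$$\phi_k(z)+|\phi_k(z)|/44\le\phi_k(r)+8\varepsilon_k+2\varepsilon_k.$$
The scales $\varepsilon_k<|r|/80$ sum to at most $|r|/40$, which gives the second claim. ∎

*Proof of Theorem 3.* Let $V_t=\sum_{a,b}p_t(a)p_t(b)|\ell_t(a)-\ell_t(b)|$. Average the second inequality of Lemma 3 over independent $a,I_t\sim p_t$. The term $\phi(r)$ has mean zero, because $\phi$ is odd. Lemmas 1 and 2 then give
$$\mathbb E\Phi(W_T)\le6\lambda\Lambda+\tfrac14\sum_t\mathbb EV_t.$$

Now fix $a\in\mathcal A$. Evaluating $F_{W_T}$ at the point of $\mathcal A_0$ in the atom of $a$ shows that $\Phi(W_T)\ge\sum_{v:a\in A_v}W_{T,v}$. By the first inequality of Lemma 3 and by (2),
$$\mathbb E\sum_tr_t(a)\le88\varepsilon_0T+6\lambda\Lambda+\tfrac14\sum_t\mathbb EV_t.$$

The learner pays $\ell_t(I_t)-(\ell_t(I_t)-\ell_t(J_t))_+$. Since $q_t\ge p_t/2$, symmetry gives $\mathbb E(\ell_t(I_t)-\ell_t(J_t))_+\ge\mathbb EV_t/4$. Therefore $R'_T(a)\le176\Lambda+47520\Lambda\le48000\Lambda$. ∎

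## C PROOF OF THEOREM 4

### C.1 An equalizing measure

**Lemma 4.** *For every $\eta>0$, there are a finitely supported $\mu$ and a number $\Lambda\ge\mathsf M_T-\eta$ such that $\Lambda_T(\mu,z)=\Lambda$ for all $z\in\operatorname{supp}\mu$.*

*Proof.* Let $Y$ be a finite $(\eta/T)$-net. Associate with each distribution $\mu$ on $Y$ the set of distributions supported on $\arg\max_{z\in Y}\Lambda_T(\mu,z)$. This correspondence has nonempty convex values. Its graph is closed, because $\Lambda_T(\cdot,z)$ is continuous. By Kakutani's theorem it has a fixed point $\mu$. Let $\Lambda$ be the corresponding maximum.

The inclusion $B(z,s-d(a,z))\subseteq B(a,s)$ gives $\Lambda_T(\mu,a)\le\Lambda_T(\mu,z)+Td(a,z)$. Thus $\mathsf M_T\le\sup_a\Lambda_T(\mu,a)\le\Lambda+\eta$. ∎

Fix such $\mu$ and $\Lambda$. It suffices to prove $\mathcal R_T\ge2^{-34}\Lambda-D$. Zero losses show that $\mathcal R_T\ge0$, so we may assume $\Lambda\ge2^{34}D$.

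### C.2 Radii and stages

Write $m(z,s)=\mu(B(z,s))+1/T$ and $h=\Lambda/(2T)$. For $z\in\operatorname{supp}\mu$ and $0\le t\le T$, define $\rho_t(z)$ and $m_t(z)$ by
$$\int_{\rho_t(z)}^D\frac{ds}{m(z,s)}=(T-t)h,\qquad m_t(z)=m(z,\rho_t(z)).$$
These radii satisfy
$$\rho_0(z)\ge h,\qquad\rho_{t+1}(z)-\rho_t(z)\ge h\,m_t(z),\qquad|\rho_t(z)-\rho_t(z')|\le d(z,z').\tag{4}$$

The first inequality holds because the integral over $[0,\rho_0(z)]$ equals $Th$ and $1/m\le T$. The second follows from monotonicity of $m(z,\cdot)$. For the third, let $e=d(z,z')$. If $\rho_t(z)+e\le D$, then
$$\int_{\rho_t(z)+e}^D\frac{ds}{m(z',s)}\le\int_{\rho_t(z)+e}^D\frac{ds}{m(z,s-e)}\le(T-t)h.$$
So $\rho_t(z')\le\rho_t(z)+e$, which is also true when $\rho_t(z)+e>D$.

The *class* $j_t(z)\ge-1$ is the integer $j$ with $2^{-j-1}<m_t(z)\le2^{-j}$. It is nonincreasing in $t$. A *stage* of $z$ is a maximal interval of rounds in $\{0,\dots,T-1\}$ with the same class. The $i$-th round of a stage of length $n$ is *late* if $i>n/2$.

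By (4), the $i$-th round $t$ of a stage of class $j$ has $\rho_t(z)\ge ih2^{-j-1}$. If it is late, the number of rounds after it in the stage is therefore
$$n-i<i\le2^{j+1}\rho_t(z)/h.\tag{5}$$

By (4) again, at most $2^{32}D/h\le T/2$ rounds have class below 32. So each $z$ has at least $T/4$ late rounds of class at least 32. Call such a round *eligible* for $z$ if its class is congruent to $j_*$ modulo 32. We choose the residue $j_*$ so that
$$\sum_z\mu(z)\,\#\{t\text{ eligible for }z\}\ge T/128.\tag{6}$$

### C.3 The adversary

A *particle* is a triple $(z,u,\omega)$, consisting of a site $z\in\operatorname{supp}\mu$, a mark $u\in[0,T]$, and coins $\omega\in[0,1]^T$. Put
$$\theta=2^{-14},\qquad U_t(z)=2^{j_t(z)-2}\le\frac1{4m_t(z)}\le T.$$

Any finite configuration of particles defines an adaptive adversary, as follows. In round $t$, a particle is:

- *present* if $u\le U_t(z)$;
- *isolated* if it is present and no other present particle has a site $z'$ with $d(z,z')\le(\rho_t(z)+\rho_t(z'))/8$;
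- *muted* if it was hit in an earlier round of its current stage;
- *lit* if it is isolated and not muted, $t$ is eligible for $z$, $u\le2^{-32}U_t(z)$, and $\omega_t\le\theta h/\rho_t(z)$;
- *hit* by a probe $y$ if it is lit and $d(y,z)<\rho_t(z)/8$.

The loss is
$$\ell_t(y)=-\max_{\text{lit particles}}\big(\rho_t(z)/8-d(y,z)\big)_+,$$
where an empty maximum is zero. It is 1-Lipschitz, and it depends on the learner only through earlier rounds.

Let $\Pi$ be a Poisson process with intensity $\nu=\mu\otimes\mathrm{Leb}_{[0,T]}\otimes\mathrm{Leb}_{[0,1]^T}$. We use $\Pi$ together with one independent *planted* particle $(Z,0,\omega)$, where $Z\sim\mu$ and $\omega$ is uniform. The comparator is $Z$. We condition on the learner's random seed, so that the learner is deterministic.

### C.4 Three estimates

**Lemma 5.** *The learner's gain $-\sum_t\min\{\ell_t(I_t),\ell_t(J_t)\}$ has expectation at most $2^{-33}\Lambda$.*

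*Proof.* Let $\bar\rho_j(z)$ be the largest radius in the stage of class $j$, or zero if there is no such stage. If $0<s\le\bar\rho_j(z)$, then $2^j\le1/m(z,s)$. Summing a geometric series gives
$$\sum_j2^j\bar\rho_j(z)=\int_0^D\sum_j2^j\,\mathbb 1[s\le\bar\rho_j(z)]\,ds\le\int_0^D\frac{2\,ds}{m(z,s)}=2\Lambda.$$

A particle is hit in at most one round per stage, and then yields at most $\bar\rho_j(z)/8$. The planted particle can be lit only when $j\ge32$, so it yields at most $2^{-32}\cdot2\Lambda/8=2^{-34}\Lambda$ in total. The expected number of particles of $\Pi$ at $z$ whose mark allows them to be lit in class $j$ is at most $\mu(z)2^{j-34}$. So $\Pi$ yields at most $2^{-36}\Lambda$ in expectation. ∎

**Lemma 6.** *Given $Z=z$, the planted particle is isolated in any fixed round with probability at least $3/4$.*

*Proof.* Drop the index $t$. Let $N$ be the set of sites $z'$ with $d(z,z')\le(\rho(z)+\rho(z'))/8$. By (4), every $z'\in N$ satisfies
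$$d(z,z')\le\tfrac27\min\{\rho(z),\rho(z')\},\qquad\rho(z)\le\tfrac97\rho(z').$$
For $z',z''\in N$, it follows that $d(z',z'')\le\frac27\rho(z')+\frac27\rho(z)<\rho(z')$. Hence $N\subseteq B(z',\rho(z'))$, and so $U(z')\le1/(4\mu(N))$. The expected number of present particles of $\Pi$ with site in $N$ is thus $\sum_{z'\in N}\mu(z')U(z')\le1/4$. ∎

The next lemma shows that finding the planted particle in earlier stages does not help much. We use the Mecke equation (Last & Penrose, 2017, Theorem 4.1): for measurable $\psi\ge0$,
$$\mathbb E\sum_{x\in\Pi}\psi(x,\Pi)=\int\mathbb E\,\psi(x,\Pi+\delta_x)\,\nu(dx).$$

**Lemma 7.** *The expected number of rounds in which the planted particle is muted is at most $T/512$.*

*Proof.* Fix a round $t$ and one of its two probes. Let $z$ be a site for which $t$ is eligible, and write $j=j_t(z)$, $U=U_t(z)$ and $\rho=\rho_t(z)$. Let game $u$ be the game played with the configuration $\Pi+\delta_{(z,u,\omega)}$. Define two events:

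- $H_z$: in game $0$, the fixed probe is the first probe of the current stage of $z$ to hit the added particle.
- $E_{z,u}$: in game $u$, the added particle is isolated in round $t$, and the fixed probe is at distance less than $\rho/8$ from $z$.

Take $u\in(U/2,U]$, and compare games $0$ and $u$ with the same $\Pi$ and $\omega$. Since $U_s(z)$ is nonincreasing in $s$, the added particle is present through round $t$ in both games. So the same particles are isolated in both.

An eligible round $s$ in an earlier stage of $z$ has class at least $j+32$, and hence $u\le2^{-32}U_s(z)$. The two games therefore coincide until the current stage begins.

During the current stage, the added particle is never lit in game $u$. In game $0$, it does not affect the answer to a probe that does not hit it. By induction over the probes, on $H_z$ the two games have the same answers before the fixed probe, and the same muted particles of $\Pi$. The fixed probe is then the same in both, so
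$$H_z\subseteq E_{z,u}\cap\{\omega_t\le\theta h/\rho\}.$$

For these values of $u$, the event $E_{z,u}$ does not depend on $\omega_t$. Averaging over them gives
$$\mathbb P(H_z)\le\frac{\theta h}\rho\cdot\frac2U\int_0^T\mathbb P(E_{z,u})\,du.$$
By (5), the hit causes at most $8U\rho/h$ muted rounds. The expected number of muted rounds caused by the fixed probe is thus at most
$$16\theta\sum_{z:\ t\text{ eligible for }z}\mu(z)\int_0^T\mathbb P(E_{z,u})\,du.$$

Now consider the game played with $\Pi$ alone. By the Mecke equation, the last sum is at most the expected number of isolated particles in that game whose open ball of radius $\rho_t(z)/8$ contains the fixed probe. These balls are disjoint, so this number is at most one. Summing over all $2T$ probes gives $32\theta T=T/512$. ∎

### C.5 End of the proof

By (6) and Lemmas 6 and 7, the expected number of eligible rounds in which the planted particle is isolated and not muted is at least
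$$\frac34\cdot\frac T{128}-\frac T{512}=\frac T{256}.$$
Whether round $t$ is such a round does not depend on the planted coin $\omega_t$. In such a round, the particle is lit with probability $\theta h/\rho_t(Z)$, and then $\ell_t(Z)\le-\rho_t(Z)/8$. Hence
$$-\mathbb E\sum_t\ell_t(Z)\ge\frac T{256}\cdot\frac{\theta h}8=2^{-26}\Lambda.$$

By Lemma 5, the expected regret against $Z$ is at least $2^{-27}\Lambda$. This remains true after averaging over the learner's seed. So some realization of the particles gives a deterministic adaptive adversary and a fixed comparator with at least this regret. Letting $\eta\to0$ proves Theorem 4. ∎

## D REMAINING PROOFS

**Proof of Theorem 1.** Smoothness and unbiasedness give
$$\gamma\,\mathbb E\|\nabla f(x_t)\|^2\le\mathbb E[f(x_t)-f(\tilde x_{t+1})]+\tfrac{\gamma^2L}2\mathbb E\|g_t\|^2.$$
Add and subtract $f(x_{t+1})$, sum over $t$, and use $f\ge0$ and Assumption 2. ∎

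**Proof of Proposition 1.** Among 1-Lipschitz functions minimized at $a$, the worst is $d(a,\cdot)$. Hence
$$S_T(\mu)=\sup_a\int_0^D\sum_{t<T}\big(1-\mu(B(a,s))\big)^t\,ds.$$
For $x\in[0,1]$, we have $\sum_{t<T}(1-x)^t\le\min\{T,1/x\}\le2/(x+1/T)$. The same sum is at least $1/(x+1/T)$, because $(1-x)^T\le1/(1+Tx)$. ∎

**Proof of Theorem 2.** The displayed bounds follow from Theorems 3 and 4. Given three points at mutual distances at least $D/4$, choose one of them, $Z$, uniformly. Use the loss $-(D/8-d(\cdot,Z))_+$ in the first round and zero afterwards. The three possible wells are disjoint, so both probes miss with probability at least $1/3$. Thus $\mathcal R_T\ge D/24$, and $2^{-34}\mathsf M_T\le\mathcal R_T+D\le25\,\mathcal R_T$. ∎

**Proof of Corollary 1.** For $a\in\mathcal G$, radii below $a$ contribute at most $4\bar\gamma$ to $\Lambda_T(\mu,a)$. Larger balls contain $0$, and contribute at most $2\bar\gamma$. So $\Lambda=6\bar\gamma$ is valid, and Theorems 1 and 3 give
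$$S\le\frac\Delta\gamma+\frac{\gamma L}2\,\mathbb E\sum_{t<T}\|g_t\|^2$$
for all positive $\gamma\in\mathcal G$. Choose $\gamma\in(\gamma_*/2,\gamma_*]$, with $\gamma_*=1/(L\alpha)$ for (i) and $\gamma_*=\min\{\bar\gamma,\,2\sqrt{\Delta/(LG^2T)}\}$ for (ii). ∎

**Proof of Corollary 2.** Each space in the table has the three points required by Theorem 2. For $\mathcal G$, we have $\bar\gamma/2\le\mathsf M_T\le6\bar\gamma$.

For probability measures $\mu$ and $\pi$, Fubini's theorem gives $\int\mu(B(a,s))\,\pi(da)\le\sup_b\pi(B(b,s))$. Using Jensen's inequality on the left and $\mu=\pi$ on the right, we obtain
$$\int_0^D\frac{ds}{\sup_b\pi(B(b,s))+1/T}\le\mathsf M_T\le\int_0^D\frac{ds}{\inf_b\pi(B(b,s))+1/T}.$$
Take $\pi$ uniform. For $K$ points, both sides equal $KT/(K+T)$. On $[0,1]^N$, we have $s^N\le\pi(B(b,s))\le(2s)^N$. So $\mathsf M_T\asymp\int_0^1ds/(s^N+1/T)$, which gives the last two rows.

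The integral condition implies bounded regret by Theorem 3. Conversely, if the regret is bounded, Theorem 4 gives measures $\mu_T$ with $\sup_{T,a}\Lambda_T(\mu_T,a)<\infty$. Pass to a subsequence converging weakly to some $\mu$. For closed balls, $\limsup\mu_T(B)\le\mu(B)$, so Fatou's lemma gives the condition. ∎

**Proof of Proposition 2.** Fix integers $Q\ge2$ and $n\ge1$. Put $\sigma_j=2^{-j}$ for $1\le j<Q$ and $\sigma_Q=2^{1-Q}$, so that $\sum_j\sigma_j=1$. For a word $u$, let $\sigma_u$ be the product of the weights of its letters. Define a metric on letters by
$$\varrho(i,j)=\max\{|i-j|/Q,\ \sigma_i,\ \sigma_j\}\qquad(i\ne j).$$
Let $\mathcal A=\{1,\dots,Q\}^n$. Two words with longest common prefix $u$, followed by letters $i$ and $j$, are at distance $\sigma_u\varrho(i,j)$. Words with prefix $ui$ are within $\sigma_u\sigma_i\le\sigma_u\varrho(i,j)$ of each other. So this is a metric, and $D\le1$.

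*The packing numbers are large.* Let $P_u$ be the packing function of the words with prefix $u$, and $P^\circ$ that of the letters. If $P_{uj}(s)\ge2$, then $\sigma_j>s/\sigma_u$, so $j$ belongs to every maximum packing of the letters at scale $s/\sigma_u$. Hence
$$P_u(s)-1\ge P^\circ(s/\sigma_u)-1+\sum_j\big(P_{uj}(s)-1\big).$$
Also, $P^\circ(x)\ge Q/i$ for $x<i/Q$ and $1\le i\le Q$. Iterating and integrating gives
$$\int_0^\infty(P(s)-1)\,ds\ge n(\ln Q-1).$$

*The regret on $\mathcal A$ is small.* Let $\pi(w)=\sigma_w$. Fix a word $w$ with prefix $uj$, and let $x\in[\sigma_j,1]$. Let $i\le j$ be the smallest letter with $j-i\le Qx$ and $\sigma_i\le x$. Then $B(w,\sigma_ux)$ contains all words with prefix $ui$. By minimality, either $\sigma_i\ge x/2$ or $\sigma_i\ge2^{Qx-j-1}$. Therefore
$$\int_{\sigma_{uj}}^{\sigma_u}\frac{ds}{\pi(B(w,s))}\le\int_{\sigma_j}^1\Big(\frac2x+2^{j+1-Qx}\Big)dx\le2j+\frac{3\cdot2^j}Q=:b_j.\tag{7}$$
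This bound uses only the mass of words with prefix $u$.

We have $\sum_j\sigma_jb_j\le10$. Let $b_*=\max_jb_j$, and call $w$ *bad* if $\sum_{l=1}^nb_{w_l}>11n$. By the law of large numbers, we can choose $n\ge b_*+1$ with $\pi(\text{bad})\le1/b_*$. Then $\pi'=\pi+b_*\,\pi|_{\rm bad}$ has total mass at most 2.

Consider the integrals (7) for any word $w$, with $\pi'$ in place of $\pi$. Positions whose preceding partial sum of the $b_{w_l}$ is at most $11n$ contribute at most $11n+b_*$ in total. At each remaining position, all words with the current prefix are bad, so the contribution is at most 1. Radii below $\sigma_w$ contribute at most 1. The total is at most $13n$. Normalizing $\pi'$ gives $\mathsf M_T(\mathcal A)\le26n$ for all $T$.

*The second space.* Let $K=|\mathcal A|$. Since $P$ is a right-continuous, nonincreasing step function, there are $r_1\ge\dots\ge r_{K-1}>r_K=0$ with $P(s)=1+\#\{i:r_i>s\}$. Let $\mathcal A'=\{1,\dots,K\}$, with distance $\max\{r_i,r_j\}$ between distinct points. Its packing function is also $P$, and its diameter is at most 1.

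For any $\mu$ on $\mathcal A'$, we have $r_i\le(\mu(i)+1/T)\Lambda_T(\mu,i)$. Summing over $i$ shows that, for $T\ge K$,
$$\mathsf M_T(\mathcal A')\ge\tfrac12\sum_ir_i=\tfrac12\int_0^\infty(P(s)-1)\,ds\ge\tfrac n2(\ln Q-1).$$
Taking $Q$ large and applying Theorem 2 to both spaces completes the proof. ∎
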